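\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[hmargin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\proof}{\paragraph{Proof}}
\newcommand{\carre}{\hfill$\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}

\title{A short proof of asymptotic normality for least squares estimation\\ in mean-field queueing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The mean-field limit of a large queueing network is a differential equation, and the rates of the network can be estimated by fitting this equation to data. Lambadaris, Sid-Ali, Sun and Zhao proved that, in the supermarket model, the resulting least squares estimator is asymptotically normal. Their proof relies on an infinite-dimensional functional central limit theorem. We give a short, self-contained proof that does without it. The normal equations express the estimation error through one martingale at the final time and a quadrature error, and the martingale is handled by applying Dynkin's formula to two test functions. The argument removes the assumptions on the moments and fluctuations of the initial state, covers any number of choices, and gives the limiting covariance in closed form.
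\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} 60K25, 60K35, 62F12

\noindent{\bf Keywords:} Mean-field limit; Supermarket model; Least squares; Martingale; Asymptotic normality

\section{Introduction}

Mean-field theory replaces a large system of interacting particles by a deterministic equation for their distribution. Its probabilistic form goes back to Kac \cite{Kac} and McKean \cite{McKean}, and Kurtz \cite{Kurtz70,Kurtz71} developed such limits for jump Markov processes. A central example in queueing is the supermarket model of Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mitz}, where each task joins the shortest of $L$ queues sampled from $N$. For this model, a law of large numbers is proved in \cite{VDK,Graham00}, and functional central limit theorems in \cite{Graham05,BF}.

Parameter estimation in mean-field systems has mostly been studied for diffusions; see, e.g., \cite{Kasonga,AHPP}. Zhao \cite{Zhao} raised the question for queues, and Lambadaris, Sid-Ali, Sun and Zhao \cite{LSSZ} answered it for the supermarket model with $L=2$. From observations of the empirical measure $\varrho^N$ on a grid of step $T/m$, they built a least squares estimator (LSE) of the arrival and service rates. Their main result, \cite[Theorem 3.2]{LSSZ}, states that its error, multiplied by $\sqrt N$, has a normal limit when $N\to\infty$ and $m/\sqrt N\to\infty$.

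Their proof, the only one we know of, has three parts. It takes from Budhiraja and Friedlander \cite{BF} the functional central limit theorem in $\ell_2$ for $\sqrt N(\varrho^N-\varrho)$, where $\varrho$ is the mean-field limit, along with weighted moment bounds from the proof of that theorem. It shows that the limit process is Gaussian by solving an infinite linear system with random forcing. Finally, it linearizes each of the five statistics that make up the estimator.

We show that all three parts can be dropped. The LSE is the regression of the increment $\hat\Delta=\varrho^N(T)-\varrho^N(0)$ on a matrix $\hat X$ with two columns. The drift of the \emph{finite} system is linear in the true parameter $\theta^*$, so
\[
\hat\Delta=\hat X\theta^*+M^N(T)+R,
\]
where $M^N$ is a martingale of order $N^{-1/2}$ and $R$ is a quadrature error of order $1/m$. The estimation error is therefore exactly $(\hat X^\top\hat X)^{-1}\hat X^\top(M^N(T)+R)$. To find its limit it is enough to know that $\hat X$ converges, at any rate, and that scalar projections of $\sqrt N M^N(T)$ are asymptotically normal. We prove both facts from Dynkin's formula. The process $\sqrt N(\varrho^N-\varrho)$ never appears, and under our assumptions it need not be tight.

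The tools are classical. The Gronwall argument and the use of characteristic functions follow Kurtz \cite{Kurtz70,Kurtz71}. Tail coordinates come from \cite{VDK,Mitz}, and the corresponding martingale brackets appear in \cite[Lemma 3.1]{Graham05}. Splitting the error of a drift estimator into a martingale and a discretization remainder is standard for diffusions; a recent instance is \cite{AMS}. The closest analogue we know is due to Long, Shimizu and Sun \cite{LSS}, for equations with small noise. Their limit is a linear functional of the driving noise, and their sampling condition corresponds to $m/\sqrt N\to\infty$. For least squares applied to the integral form of a differential equation, see \cite{DK}. Our contribution is to observe that these tools suffice for the theorem of \cite{LSSZ}, although the state space is infinite-dimensional.

Section \ref{model} describes the model and states the two limit results that we need. Section \ref{inference} defines the estimator, states its consistency and asymptotic normality, and identifies the limit with the one written in \cite{LSSZ}. Section \ref{conc} concludes. Except for one lemma, the proofs are in the appendices.

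\section{The queueing network}
\label{model}

\subsection{The setting}

Fix $T,\lambda,\nu>0$ and an integer $L\ge2$. There are $N$ single-server queues with independent exponential service times of rate $\nu$. Tasks come from a Poisson process of rate $N\lambda$. Each one samples $L$ queues uniformly with replacement and joins a shortest of them. Let $\varrho^N_j(t)$ be the fraction of queues of length $j$ at time $t$. Then $\varrho^N(t)$ belongs to the set $\cS$ of probability vectors on $\mathbb{Z}_+$, which carries the topology of coordinatewise convergence. Constants $C$ depend only on $T,\lambda,\nu,L$ and may change from line to line.

For $z\in\ell_1$, define the tail sequence $\bar z$ and the norm $\|z\|_*$ by
\[
\bar z_j:=\sum_{i\ge j}z_i,\qquad \|z\|_*:=\sup_{j\ge0}|\bar z_j|.
\]
Write $\langle y,z\rangle=\sum_jy_jz_j$. Since $z_j=\bar z_j-\bar z_{j+1}$, we have
\begin{equation}\label{norms}
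|\langle y,z\rangle|\le2\|y\|_1\|z\|_*,\qquad \|z\|_2\le2\|\bar z\|_2,\qquad \|z\|_*\le\|\bar z\|_2 .
\end{equation}

Let $e_0,e_1,\dots$ be the unit vectors, and put $d_j:=e_j-e_{j-1}$ for $j\ge1$. In state $x\in\cS$, an arriving task joins a queue of length at least $j$ with probability $\bar x_j^L$. Hence $\varrho^N$ is a Markov chain that jumps from $x$ to $x\pm d_j/N$ at rate $Nq_j^\pm(x)$, where
\[
q_j^+(x):=\lambda(\bar x_{j-1}^L-\bar x_j^L),\qquad q_j^-(x):=\nu x_j,\qquad j\ge1 .
\]
Put $q_j:=q_j^++q_j^-$. For $x,y\in\cS$,
\begin{equation}\label{rates}
\sum_{j\ge1}q_j(x)\le\lambda+\nu,\qquad \sup_{j\ge1}|q_j^\pm(x)-q_j^\pm(y)|\le C\|x-y\|_* .
\end{equation}
The drift of the chain is $F:=\sum_{j\ge1}(q_j^+-q_j^-)d_j=\lambda U+\nu V$, where
\begin{equation}\label{UV}
U(x):=\sum_{j\ge1}(\bar x_{j-1}^L-\bar x_j^L)\,d_j,\qquad V(x):=-\sum_{j\ge1}x_j\,d_j .
\end{equation}
The vector $d_j$ has $\ell_1$ norm $2$ and tail sequence $e_j$. So (\ref{rates}) gives, for $H\in\{U,V,F\}$ and $x,y\in\cS$,
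\begin{equation}\label{lip}
\|H(x)\|_1\le C,\qquad \|H(x)-H(y)\|_*\le C\|x-y\|_* .
\end{equation}
Integrals of sequences are taken coordinatewise. The first bound in (\ref{lip}) allows us to exchange integrals of $U$, $V$ and $F$ with sums over the coordinates.

\subsection{Law of large numbers and a scalar central limit theorem}

Fix $\varrho(0)\in\cS$. The mean-field limit is the unique continuous $\cS$-valued solution of
\begin{equation}\label{ode}
\varrho(t)=\varrho(0)+\int_0^tF(\varrho(s))\,ds,\qquad t\in[0,T].
\end{equation}
Existence and uniqueness are well known \cite[Theorem 1.1]{Graham05}.\footnote{They also follow from (\ref{lip}). For $c=L\lambda+\nu$, the Lipschitz map $K(x)=x+F(x)/c$ sends the complete space $(\cS,\|\cdot\|_*)$ into itself, so Picard iteration applies to the equivalent equation $\varrho(t)=e^{-ct}\varrho(0)+\int_0^tce^{-c(t-s)}K(\varrho(s))\,ds$.} Our only assumption on the initial state is
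\begin{equation}\label{init}
\varrho^N(0)\to\varrho(0)\quad\text{in $\cS$, in probability, as }N\to\infty .
\end{equation}
Define the martingale $M^N$ by
\begin{equation}\label{mart}
\varrho^N(t)=\varrho^N(0)+\int_0^tF(\varrho^N(s))\,ds+M^N(t).
\end{equation}

Let $h$ be a bounded sequence, and put $Y:=\sqrt N\langle h,M^N\rangle$ and $\delta_j:=\langle h,d_j\rangle/\sqrt N$. For fixed $N$, the process $Y$ is bounded on $[0,T]$. It jumps by $\pm\delta_j$ at rate $Nq_j^\pm(\varrho^N)$, and between jumps its derivative is $-N\sum_j\delta_j(q_j^+-q_j^-)(\varrho^N)$. For every $C^1$ function $f:[0,T]\times\mathbb{R}\to\mathbb{C}$, Dynkin's formula reads
\begin{equation}\label{dynkin}
\E f(t,Y(t))=f(0,0)+\E\int_0^t\Big\{\partial_sf+N\sum_{j\ge1,\,\pm}q_j^\pm(\varrho^N(s))\big[f(s,Y(s)\pm\delta_j)-f\mp\delta_j\partial_yf\big]\Big\}ds,
\end{equation}
where omitted arguments are $(s,Y(s))$. This is the chain rule, with the sum over the jumps replaced by its compensator (see, e.g., \cite{Bremaud}); the replacement is valid because the total rate and the summands are bounded. The next two propositions come from (\ref{dynkin}), with $f$ a square and an exponential respectively.

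\begin{prop}\label{lln}
Suppose that (\ref{init}) holds. Then, for $s,t\in[0,T]$:
\begin{enumerate}
\item[(i)] $\E\|\bar M^N(t)\|_2^2\le C/N$;
\item[(ii)] $\E\|\varrho^N(t)-\varrho^N(s)\|_*\le C|t-s|$;
\item[(iii)] $\varepsilon_N:=\sup_{r\le T}\E\|\varrho^N(r)-\varrho(r)\|_*\to0$ as $N\to\infty$.
\end{enumerate}
\end{prop}
\proof See Appendix \ref{app-lln}. \carre

\begin{prop}\label{clt}
Suppose that (\ref{init}) holds. Let $h\in\ell_2$ and $\gamma_h(x):=\sum_{j\ge1}\langle h,d_j\rangle^2q_j(x)$. Then, as $N\to\infty$,
\[
\sqrt N\langle h,M^N(T)\rangle\xrightarrow{\ d\ }\mathcal{N}\Big(0,\int_0^T\gamma_h(\varrho(s))\,ds\Big).
\]
\end{prop}
\proof See Appendix \ref{app-clt}. \carre

\subsection{The case of two choices}

For $L=2$ we have $\bar x_{j-1}^2-\bar x_j^2=x_{j-1}^2+2x_{j-1}\sum_{i\ge j}x_i$. The coordinates of (\ref{UV}) are therefore the functions $U_j$ and $V_j$ of \cite[(3.1), (3.2)]{LSSZ}, with one correction at the boundary.

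\begin{rem}\rm
In \cite{LSSZ} the formula $V_j(x)=x_{j+1}-x_j$ is printed for all $j\ge0$. An empty queue has no departures, so at $j=0$ it must be read as $V_0(x)=x_1$, which is what (\ref{UV}) gives. With $V_0(x)=x_1-x_0$, equation (\ref{ode}) would have no solution in $\cS$: summing the coordinates would force $\varrho_0\equiv0$, and the equations for $j=0,1,\dots$ would then force $\varrho_{j+1}\equiv0$ in turn. We read the statements of \cite{LSSZ} with this correction throughout.
\end{rem}

\section{Statistical inference}
\label{inference}

\subsection{The data}

The system runs with the unknown parameter $\theta^*=(\lambda,\nu)^\top$. We observe $\varrho^N(t_k)$ at the times $t_k=kT/m$, $0\le k\le m$. The initial state is included because the estimator of \cite{LSSZ} uses it.

\subsection{The least squares estimator}

Define the sequences
\begin{align*}
\hat u&:=\frac Tm\sum_{k=1}^mU(\varrho^N(t_k)),& \hat v&:=\frac Tm\sum_{k=1}^mV(\varrho^N(t_k)),& \hat\Delta&:=\varrho^N(T)-\varrho^N(0),\\
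u&:=\int_0^TU(\varrho(s))\,ds,& v&:=\int_0^TV(\varrho(s))\,ds,& \Delta&:=\varrho(T)-\varrho(0).
\end{align*}
All six have $\ell_1$ norm at most $C$. Let $\hat X:=(\hat u,\hat v)$ and $X:=(u,v)$ be the matrices with these columns, and put
\[
\hat A:=\hat X^\top\hat X,\qquad A=\begin{pmatrix}a_{11}&a_{12}\\a_{12}&a_{22}\end{pmatrix}:=X^\top X,\qquad b=\begin{pmatrix}b_1\\b_2\end{pmatrix}:=X^\top\Delta .
\]
The estimator of \cite[(3.10)]{LSSZ} is the minimizer of $\|\hat\Delta-\hat X\theta\|_2$, namely
\begin{equation}\label{lse}
\theta^{N,m}=(\lambda^{N,m},\nu^{N,m})^\top:=\hat A^{-1}\hat X^\top\hat\Delta .
\end{equation}
We set it to $0$ when $\hat A$ is singular. As in \cite{LSSZ}, we assume that
\begin{equation}\label{nondeg}
\det A=a_{11}a_{22}-a_{12}^2>0 .
\end{equation}

\subsection{Consistency}

Both limit theorems rest on the following description of the residual at the true parameter.

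\begin{lem}\label{resid}
Suppose that (\ref{init}) holds. Then
\begin{equation}\label{decomp}
\hat\Delta-\hat X\theta^*=M^N(T)+R,\qquad\text{where}\quad \E|\hat X^\top R|\le C/m .
\end{equation}
Moreover, as $N,m\to\infty$, $\hat u\to u$ and $\hat v\to v$ in probability, for both norms $\|\cdot\|_*$ and $\|\cdot\|_2$.
\end{lem}
\proof Write $s^+:=t_k$ for $s\in(t_{k-1},t_k]$. Then $\hat X\theta^*=\int_0^TF(\varrho^N(s^+))\,ds$, so (\ref{mart}) gives the identity in (\ref{decomp}) with
\[
R:=\int_0^T\big[F(\varrho^N(s))-F(\varrho^N(s^+))\big]ds .
\]
By (\ref{norms}), (\ref{lip}) and Proposition \ref{lln}(ii), $\E|\hat X^\top R|\le C\,\E\|R\|_*\le C/m$. By (\ref{lip}) and Proposition \ref{lln}(ii) and (iii),
\[
\E\|\hat u-u\|_*\le C\int_0^T\E\|\varrho^N(s^+)-\varrho(s)\|_*\,ds\le C\Big(\frac1m+\varepsilon_N\Big)\to0 .
\]
The first inequality in (\ref{norms}), with $y=z=\hat u-u$, gives $\|\hat u-u\|_2^2\le C\|\hat u-u\|_*$. The same two bounds hold for $\hat v-v$. \carre

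\medskip
Whenever $\hat A$ is invertible, (\ref{lse}) and (\ref{decomp}) give the exact formula
\begin{equation}\label{error}
\theta^{N,m}-\theta^*=\hat A^{-1}\big(\hat X^\top M^N(T)+\hat X^\top R\big).
\end{equation}
Its first consequence is \cite[Theorem 3.1]{LSSZ}, with a rate.

\begin{theo}\label{cons}
Suppose that (\ref{init}) and (\ref{nondeg}) hold. Then, as $N,m\to\infty$,
\[
\theta^{N,m}-\theta^*=O_P(N^{-1/2}+m^{-1}).
\]
\end{theo}
\proof See Appendix \ref{app-main}. \carre

\subsection{Asymptotic normality}

Define
\begin{equation}\label{gamma}
w_j:=X^\top d_j=\begin{pmatrix}u_j-u_{j-1}\\ v_j-v_{j-1}\end{pmatrix},\qquad \Gamma:=\sum_{j\ge1}w_jw_j^\top\int_0^Tq_j(\varrho(s))\,ds .
\end{equation}

\begin{theo}\label{main}
Suppose that (\ref{init}) and (\ref{nondeg}) hold. Then, as $N\to\infty$ and $m/\sqrt N\to\infty$,
\[
\sqrt N\,(\theta^{N,m}-\theta^*)\xrightarrow{\ d\ }\mathcal{N}\big(0,A^{-1}\Gamma A^{-1}\big).
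\]
\end{theo}
\proof See Appendix \ref{app-main}. \carre

\medskip
We now check that this contains \cite[Theorem 3.2]{LSSZ}. That theorem takes $L=2$ and assumes, besides (\ref{init}) and (\ref{nondeg}), that $z^N:=\sqrt N(\varrho^N(0)-\varrho(0))$ converges in $\ell_2$ to some $z_0$ and that
\[
\sup_N\sum_jj^2\varrho_j^N(0)<\infty,\qquad \sup_N\sum_jj^2(z_j^N)^2<\infty .
\]
Its limit is written in terms of the solution of
\begin{equation}\label{sde}
\cZ(t)=z_0+\int_0^tDF(\varrho(s))\cZ(s)\,ds+M(t),\qquad M(t):=\int_0^t\Phi(s)^{1/2}dW(s).
\end{equation}
Here $DF(x)z$ is the derivative of $F$ at $x$ in the direction $z$, $\Phi(s):=\sum_{j\ge1}q_j(\varrho(s))d_jd_j^\top$, and $W$ is a cylindrical Brownian motion on $\ell_2$. The solution, in the sense of \cite{BF}, is continuous in $\ell_2$, and each $\cZ(t)$ lies in $\ell_1$ and has sum zero. Put
\begin{gather*}
u':=\int_0^TDU(\varrho(s))\cZ(s)\,ds,\qquad v':=\int_0^TV(\cZ(s))\,ds,\qquad \Delta':=\cZ(T)-\cZ(0),\\
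X':=(u',v'),\qquad A'=(a'_{kl}):=X'^\top X+X^\top X',\qquad b':=X'^\top\Delta+X^\top\Delta' .
\end{gather*}
Term by term, the random variables $\mathcal I,\mathcal J,\mathcal K$ of \cite[Section 3.4]{LSSZ} are
\begin{align*}
\mathcal I&=a_{22}b_1'+b_1a_{22}'-b_2a_{12}'-a_{12}b_2',\\
\mathcal J&=a_{11}b_2'+b_2a_{11}'-b_1a_{12}'-a_{12}b_1',\\
\mathcal K&=-a_{11}a_{22}'-a_{22}a_{11}'+2a_{12}a_{12}',
\end{align*}
and the limit in distribution asserted there is
\[
\Xi:=\frac1{(\det A)^2}\begin{pmatrix}(\det A)\,\mathcal I+(a_{22}b_1-a_{12}b_2)\,\mathcal K\\ (\det A)\,\mathcal J+(a_{11}b_2-a_{12}b_1)\,\mathcal K\end{pmatrix}.
\]

\begin{prop}\label{ident}
In this setting, $\Xi=A^{-1}X^\top M(T)$ almost surely, and this vector has law $\mathcal{N}(0,A^{-1}\Gamma A^{-1})$.
\end{prop}
\proof See Appendix \ref{app-ident}. \carre

\medskip
Theorem \ref{main} and Proposition \ref{ident} together give \cite[Theorem 3.2]{LSSZ}, including the normality of its limit. They also show that this limit is centred and does not depend on $z_0$. Equation (\ref{sde}) is used only to compare the two formulas.

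\begin{rem}\rm
The integral in (\ref{gamma}) equals $\lambda\bar u_j-\nu\bar v_j$, so $A^{-1}\Gamma A^{-1}$ is a function of $(u,v,\theta^*)$ alone. Substituting $(\hat u,\hat v,\theta^{N,m})$ gives a consistent estimator of it. Indeed, by Lemma \ref{resid} and Theorem \ref{cons}, the estimated integrals converge uniformly in $j$ and the estimated sequence $(w_j)$ converges in $\ell_2$, both in probability.
\end{rem}

\section{Conclusions and perspectives}
\label{conc}

The error of the LSE is governed by the martingale that drives the queues, and one need not know how the dynamics propagate that noise. The proof uses a drift that is linear in the parameter, jumps of size $1/N$ between neighbouring levels, and the two bounds (\ref{rates}). It would be interesting to adapt it to the storage model of \cite{BF}, where several queues jump at once. A different question arises in equilibrium. There $X\theta^*=\Delta=0$, so (\ref{nondeg}) fails, and neither Theorem \ref{main} nor the theorem of \cite{LSSZ} describes the estimator.

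\appendix

\section{Proof of Proposition \ref{lln}}
\label{app-lln}

(i) For $k\ge1$, let $h$ be the indicator of $\{k,k+1,\dots\}$. Then $\langle h,d_j\rangle$ equals $1$ for $j=k$ and $0$ otherwise, and (\ref{dynkin}) with $f(s,y)=y^2$ gives
\[
N\,\E\big[\bar M_k^N(t)^2\big]=\E\int_0^tq_k(\varrho^N(s))\,ds .
\]
Sum over $k\ge1$, and use (\ref{rates}) and $\bar M_0^N=0$.

\medskip\noindent
(ii) Each jump of $\varrho^N$ has norm $\|d_j/N\|_*=1/N$, and the total jump rate is at most $N(\lambda+\nu)$.

\medskip\noindent
(iii) Put $g(t):=\E\|\varrho^N(t)-\varrho(t)\|_*\le1$. Subtract (\ref{ode}) from (\ref{mart}). By (\ref{lip}), (\ref{norms}) and (i),
\[
g(t)\le g(0)+CN^{-1/2}+C\int_0^tg(s)\,ds .
\]
Gronwall's lemma gives $\varepsilon_N\le C(g(0)+N^{-1/2})$. Finally, by (\ref{init}) and dominated convergence,
\[
g(0)\le\E\|\varrho^N(0)-\varrho(0)\|_1=2\sum_{j\ge0}\E\big(\varrho_j(0)-\varrho_j^N(0)\big)^+\to0 .
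\]

\section{Proof of Proposition \ref{clt}}
\label{app-clt}

In this proof $C$ may also depend on $h$. Since $\sum_j\langle h,d_j\rangle^2\le4\|h\|_2^2$, (\ref{rates}) gives $|\gamma_h(x)-\gamma_h(y)|\le C\|x-y\|_*$. Apply (\ref{dynkin}) to
\[
f(t,y):=\exp\big(\ii y+\tfrac12\sigma^2(t)\big),\qquad \sigma^2(t):=\int_0^t\gamma_h(\varrho(s))\,ds .
\]
Then $|f|\le C$ and $\partial_sf=\frac12\gamma_h(\varrho(s))f$. The square bracket in (\ref{dynkin}) equals $(e^{\pm\ii\delta_j}-1\mp\ii\delta_j)f$, which differs from $-\frac12\delta_j^2f$ by at most $|f|\,|\delta_j|^3/6\le CN^{-3/2}$. Since $N\sum_jq_j\delta_j^2=\gamma_h$ and $\sum_jq_j\le\lambda+\nu$, we obtain
\[
\Big|e^{\sigma^2(T)/2}\,\E e^{\ii Y(T)}-1\Big|\le C\int_0^T\E\big|\gamma_h(\varrho(s))-\gamma_h(\varrho^N(s))\big|\,ds+\frac C{\sqrt N}\le C\Big(\varepsilon_N+\frac1{\sqrt N}\Big).
\]
Hence $\E e^{\ii Y(T)}\to e^{-\sigma^2(T)/2}$. Replacing $h$ by $\xi h$ gives $\E e^{\ii\xi Y(T)}\to e^{-\xi^2\sigma^2(T)/2}$ for every real $\xi$, and L\'evy's continuity theorem concludes.

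\section{Proof of Theorems \ref{cons} and \ref{main}}
\label{app-main}

By Lemma \ref{resid}, $\hat A\to A$ in probability. By (\ref{nondeg}), formula (\ref{error}) therefore holds with probability tending to one, and $\hat A^{-1}\to A^{-1}$ in probability. Proposition \ref{lln}(i) and (\ref{norms}) give $\|M^N(T)\|_2=O_P(N^{-1/2})$. The columns of $\hat X$ are bounded in $\ell_2$, and $\hat X^\top R=O_P(1/m)$ by (\ref{decomp}). This proves Theorem \ref{cons}.

Now let $m/\sqrt N\to\infty$, and write (\ref{error}) as
\[
\sqrt N(\theta^{N,m}-\theta^*)=\hat A^{-1}\Big(X^\top\sqrt NM^N(T)+(\hat X-X)^\top\sqrt NM^N(T)+\sqrt N\,\hat X^\top R\Big).
\]
The third term in the bracket is $O_P(\sqrt N/m)$. The second tends to $0$ in probability, by the Cauchy--Schwarz inequality and Lemma \ref{resid}. For the first, take $c\in\mathbb{R}^2$ and apply Proposition \ref{clt} to $h=Xc\in\ell_2$. Since $\langle h,d_j\rangle=c^\top w_j$, we get
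\[
c^\top X^\top\sqrt NM^N(T)\xrightarrow{\ d\ }\mathcal{N}(0,c^\top\Gamma c).
\]
The Cram\'er--Wold device and Slutsky's lemma give Theorem \ref{main}.

\section{Proof of Proposition \ref{ident}}
\label{app-ident}

At time $T$, equations (\ref{ode}) and (\ref{sde}) read
\[
\Delta=X\theta^*,\qquad \Delta'=X'\theta^*+M(T).
\]
We have $v'\in\ell_2$ because $V$ is a bounded linear map on $\ell_2$, and then $u'\in\ell_2$ by the second identity. So $A'$ and $b'$ are well defined. The first identity gives $A^{-1}b=\theta^*$. By Cramer's rule and the quotient rule, $\Xi$ is the derivative of $(A+\eta A')^{-1}(b+\eta b')$ at $\eta=0$. Therefore
\[
A\,\Xi=b'-A'\theta^*=X'^\top(\Delta-X\theta^*)+X^\top(\Delta'-X'\theta^*)=X^\top M(T).
\]
The last vector is a Wiener integral with deterministic integrand. It is thus centred normal, with covariance $\int_0^TX^\top\Phi(s)X\,ds=\Gamma$. This proves the proposition.

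\begin{rem}\rm
In \cite{LSSZ}, $u'_j$ is written as $\sum_i\int_0^T\partial_iU_j(\varrho(s))\cZ_i(s)\,ds$, with the sum outside the integral. For completeness we check that the order does not matter; for $v_j'$ the sum is finite. As $\partial_iU_j(x)=2(x_{j-1}-x_j)$ for all $i>j$, with $x_{-1}=0$, dominated convergence applies once $\bar\cZ_n(t)=-\sum_{i<n}\cZ_i(t)$ is bounded in $(n,t)$. Summing the first $n$ coordinates of (\ref{sde}) gives
\[
|\bar\cZ_n(t)|\le\|z_0\|_1+B+C\int_0^t\max_{|k-n|\le1}|\bar\cZ_k(s)|\,ds,\qquad B:=\sup_{n\ge1,\,t\le T}\Big|\sum_{i<n}M_i(t)\Big| .
\]
By Doob's inequality, $\E B^2\le4\sum_n\int_0^Tq_n(\varrho(s))\,ds<\infty$. For $0<\eta\le1$, the function $t\mapsto\sup_n|\bar\cZ_n(t)|/(1+\eta n)$ is bounded, since $|\bar\cZ_n|\le\sqrt n\,\|\cZ\|_2$. By Gronwall's lemma it is at most $(\|z_0\|_1+B)e^{2CT}$. Letting $\eta\downarrow0$ gives the required bound.
\end{rem}

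\begin{thebibliography}{10}

\bibitem{AHPP}
C.~Amorino, A.~Heidari, V.~Pilipauskait\.e, and M.~Podolskij.
\newblock Parameter estimation of discretely observed interacting particle systems.
\newblock {\em Stochastic Process. Appl.}, 163:350--386, 2023.

\bibitem{AMS}
C.~Amorino, J.~Malecki, and R.~Shevchenko.
\newblock Drift parameter estimation for interacting particle systems with singular repulsion.
\newblock arXiv:2610.20090, 2026.

\bibitem{Bremaud}
P.~Br\'emaud.
\newblock {\em Point Processes and Queues: Martingale Dynamics}.
\newblock Springer, 1981.

\bibitem{BF}
A.~Budhiraja and E.~Friedlander.
\newblock Diffusion approximations for load balancing mechanisms in cloud storage systems.
\newblock {\em Adv. Appl. Probab.}, 51(1):41--86, 2019.

\bibitem{DK}
I.~Dattner and C.A.J. Klaassen.
\newblock Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters.
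\newblock {\em Electron. J. Stat.}, 9(2):1939--1973, 2015.

\bibitem{Graham00}
C.~Graham.
\newblock Chaoticity on path space for a queueing network with selection of the shortest queue among several.
\newblock {\em J. Appl. Probab.}, 37(1):198--211, 2000.

\bibitem{Graham05}
C.~Graham.
\newblock Functional central limit theorems for a large network in which customers join the shortest of several queues.
\newblock {\em Probab. Theory Relat. Fields}, 131:97--120, 2005. Numbering as in arXiv:math/0403538.

\bibitem{Kac}
M.~Kac.
\newblock Foundations of kinetic theory.
\newblock In {\em Proc. Third Berkeley Symp. Math. Statist. Probab.}, volume 3, pages 171--197, 1956.

\bibitem{Kasonga}
R.A. Kasonga.
\newblock Maximum likelihood theory for large interacting systems.
\newblock {\em SIAM J. Appl. Math.}, 50(3):865--875, 1990.

\bibitem{Kurtz70}
T.G. Kurtz.
\newblock Solutions of ordinary differential equations as limits of pure jump Markov processes.
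\newblock {\em J. Appl. Probab.}, 7(1):49--58, 1970.

\bibitem{Kurtz71}
T.G. Kurtz.
\newblock Limit theorems for sequences of jump Markov processes approximating ordinary differential processes.
\newblock {\em J. Appl. Probab.}, 8(2):344--356, 1971.

\bibitem{LSSZ}
I.~Lambadaris, A.~Sid-Ali, W.~Sun, and Y.Q. Zhao.
\newblock Statistical inference for mean-field queueing systems.
\newblock arXiv:2411.12936, 2024.

\bibitem{LSS}
H.~Long, Y.~Shimizu, and W.~Sun.
\newblock Least squares estimators for discretely observed stochastic processes driven by small L\'evy noises.
\newblock {\em J. Multivariate Anal.}, 116:422--439, 2013.

\bibitem{McKean}
H.P. McKean Jr.
\newblock A class of Markov processes associated with nonlinear parabolic equations.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 56(6):1907--1911, 1966.

\bibitem{Mitz}
M.~Mitzenmacher.
\newblock {\em The power of two choices in randomized load balancing}.
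\newblock PhD thesis, University of California at Berkeley, 1996.

\bibitem{VDK}
N.D. Vvedenskaya, R.L. Dobrushin, and F.I. Karpelevich.
\newblock Queueing system with selection of the shortest of two queues: An asymptotic approach.
\newblock {\em Problems Inform. Transmission}, 32(1):15--27, 1996.

\bibitem{Zhao}
Y.Q. Zhao.
\newblock Statistical inference for mean-field queueing models.
\newblock {\em Queueing Syst.}, 100:569--571, 2022.

\end{thebibliography}
\end{document}
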